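\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\sgn}{sign}

\title{Separating Selection from Anonymous Influence in\\ Dynamic Logit Network Formation with Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

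\begin{document}

\maketitle

\begin{abstract}
\noindent We study a dynamic logit model of network formation with unrestricted dyad fixed effects, state dependence, lagged path statistics such as common friends, and homophily on finite-valued traits that themselves respond to past links. The response of traits is left unspecified and may vary with the node, the date and the fixed effects. We require it to be anonymous: it may depend on the position of every node in the network, but not on the identities of a node's contacts. Under support, rank and network-size conditions, five waves point identify state dependence and the network coefficients. They also point identify homophily if some network coefficient is nonzero or state dependence is zero. If influence operates through counts of friends and there are at least ten nodes, homophily is point identified at every parameter value. The argument uses signed subgraphs that cancel the influence process together with the fixed effects. Without anonymity, if homophily is nonzero and the fixed effects have rich enough support, no coefficient is point identified for any number of nodes or waves. For the common-friends model with nonzero transitivity, we give a $\sqrt n$-consistent estimator based on one bounded-degree network with many small clusters.

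\medskip

\noindent \textbf{Keywords:} network formation, homophily, peer influence, feedback, transitivity, fixed effects, conditional logit, identification

\medskip

\noindent \textbf{JEL Classification:} C23, C25, C31
\end{abstract}

\newpage

\section{Introduction}

Friends resemble one another because similar people become friends and because friends become similar. Telling the first force, selection, from the second, influence, is a main reason for collecting network panels \citep{Kandel1978,Steglich2010}. Fixed effects make the problem acute. Once each dyad has its own fixed effect, homophily can be learned only from traits that change over time. But the traits that change, such as smoking, grades or political views, are the ones most likely to respond to friends. Can homophily, transitivity and state dependence be separated from unobserved heterogeneity when traits respond to the network in an unknown way?

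We take up this question in the model of \citet{GaoNiu2026}, with logistic shocks and unrestricted dyad effects. They assume that traits are independent of all link shocks, which rules out influence. We let traits respond to past networks through an unknown process that may differ across nodes and dates and may depend on the fixed effects. Seen one dyad at a time, this is a logit panel with a predetermined covariate. \citet{BDG2023} show that such a panel generally fails to identify its coefficient, however many periods are observed.

A network offers something that a single dyad does not. Two people can exchange friends and still have the same number of friends with the same traits. Suppose that influence is \emph{anonymous}, so that it depends on each node's position in the network but not on who its contacts are. Then a suitable exchange leaves the distribution of future traits unchanged, whatever that distribution is. If the exchange is reversed at the next date, each dyad's total number of links is unchanged too. Comparisons of this kind can remove the influence process and the dyad effects at once.

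Theorem~\ref{thm:main} is the main result. It assumes finite-valued traits with full support, network statistics built from paths, rank conditions, and a minimum network size (six nodes in the common-friends model). Five waves then point identify state dependence and the network coefficients. They also point identify homophily, provided some network coefficient is nonzero or state dependence is zero. If influence depends only on each node's counts of friends, and there are at least ten nodes, the proviso is not needed.

Homophily is the difficult coefficient, because an exchange that is invisible to the influence process also preserves the trait distances along links. We recover it indirectly. With transitivity, an exchange alters the incentives of third parties, and their links after a later change of traits reveal the homophily coefficient. Without network effects, we construct a polynomial identity on ten nodes whose terms all have the same degree sequences.

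Two further results complete the analysis. Theorem~\ref{thm:failure} shows that anonymity cannot simply be dropped. If homophily is nonzero and the fixed effects have rich enough support, then under unrestricted influence the identified set contains an open neighborhood of the true parameter, for any number of nodes and waves. Theorem~\ref{thm:rate} gives a $\sqrt n$-consistent estimator of all coefficients from one bounded-degree network with many small clusters, in the common-friends model with nonzero transitivity.

Our comparisons use small groups of nodes that are isolated from the rest of the network for two or three waves. Such groups may be rare in a given data set. The results establish what can be learned, and we make no claim of efficiency.

\subsection*{Related Literature}

\citet{Graham2016} and \citet{DGS2026} separate transitivity and state dependence from unrestricted dyad effects in a logit model without covariates. Our use of isolated groups is a version of their stable-neighborhood argument. \citet{Dano2023} adds strictly exogenous covariates and derives moment conditions free of the fixed effects; see also \citet{DHW2025}. \citet{GaoNiu2026} give semiparametric bounds under unrestricted dyad effects and study conditional logits under additive node effects. Their two notions of balance, by dyad and by node, are our starting point. We use node balance for a different purpose, which is to remove influence. None of these papers allows traits to respond to links.

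For binary panels with feedback, point identification has been obtained by restricting the heterogeneity \citep{ArellanoCarrasco2003}, by using a special regressor \citep{HonoreLewbel2002}, or by specifying the feedback \citep{Pigini2022}. \citet{BDG2023}, \citet{GaoWang2025} and \citet{BLM2026} characterize identified sets under weaker conditions. In sociology, \citet{Steglich2010} separate selection from influence by specifying both parametrically, without fixed effects. \citet{ShaliziThomas2011} show that latent homophily generically confounds the estimation of influence. Our target is selection, and influence is the nuisance. We know of no earlier point identification result for homophily that allows both unrestricted dyad effects and an unspecified, heterogeneous, time-varying influence process.

Several of our tools are borrowed. Exchanging outcomes across adjacent dates goes back to \citet{Chamberlain1985} and \citet{HK2000}. Degree-preserving exchanges remove additive effects in \citet{Charbonneau2017}, \citet{Graham2017} and \citet{PelicanGraham2020}. Reweighting a final outcome to cancel an earlier logit denominator underlies \citet{Kitazawa2022}, \citet{HW2025} and \citet{Dano2023}. Anonymous interactions are studied by \citet{Manski2013}, and \citet{Auerbach2021} describe positions by rooted networks. The proof of Theorem~\ref{thm:failure} adapts that of \citet{BDG2023}.

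Section~\ref{sec:model} presents the model, and Section~\ref{sec:id} develops the identification results. Section~\ref{sec:further} treats unrestricted influence and estimation. Section~\ref{sec:conclusion} concludes. Proofs are in the appendix.

\section{Model Setup}\label{sec:model}

There are $n$ nodes. At date $t$, node $i$ has a trait $Z_{it}$ in a finite set $\cZ\subset\R^{d_h}$, and $Z_t$ is the profile of all traits. The undirected network is $D_t=(D_{ijt})_{i<j}$. Links form according to
\begin{equation}\label{eq:model}
D_{ijt}=\ind\bigl\{Z_{ijt}'\alpha_0+\beta_0D_{ij,t-1}+S_{ij}(D_{t-1})'\gamma_0+A_{ij}-U_{ijt}\ge0\bigr\},\qquad t=1,\dots,T.
\end{equation}
Here $Z_{ijt}:=|Z_{it}-Z_{jt}|$ coordinate by coordinate, $S_{ij}\in\R^{d_s}$ is a known vector of network statistics, and $A_{ij}\in\R$ is a dyad effect. We write $X_{ij,t-1}:=(D_{ij,t-1},S_{ij}(D_{t-1})')'$, $\lambda:=(\beta,\gamma')'$ and $\theta:=(\alpha',\lambda')'$. The letters $e$ and $f$ denote dyads, and
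\[
W_{et}:=Z_{et}'\alpha_0+X_{e,t-1}'\lambda_0,\qquad a_e:=\exp(A_e),\qquad b:=\exp(\beta_0).
\]

Let $\Xi$ be a latent random element that includes $A=(A_e)_e$. It may also include unobserved determinants of traits, such as each node's susceptibility to influence or a path of group-level trait shocks. The joint distribution of $(\Xi,D_0,Z_1)$ is unknown. Variables are realized in the order in which they appear in the history
\[
H_t:=(D_0,Z_1,D_1,\dots,Z_t,D_t),\qquad H_0:=D_0 .
\]

\begin{assumption}[Sequentially exogenous logit shocks]\label{ass:logit}
For each $t\ge1$, conditional on $(\Xi,H_{t-1},Z_t)$, the shocks $(U_{et})_e$ are independent with the standard logistic CDF $\Lambda$.
\end{assumption}

\begin{assumption}[Path statistics]\label{ass:paths}
$S_{ij}(d)$ depends on the network $d$ only through the set of paths of length at least two, without repeated nodes, that join $i$ and $j$. It is zero when this set is empty, and equals a vector $s_m$ when the set consists of a single path of length $m$. For some $r\ge2$, the vectors $s_2,\dots,s_r$ span $\R^{d_s}$.
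\end{assumption}

The number of common friends satisfies Assumption~\ref{ass:paths} with $r=2$, as does an indicator for having a common friend. Adding the number of three-step connections gives $r=3$.

Traits evolve according to the unknown \emph{influence kernels}
\[
Q_t(\,\cdot\mid H_t,\Xi):=\Prob(Z_{t+1}=\cdot\mid H_t,\Xi),\qquad t=1,\dots,T-1 .
\]
Each is a distribution over entire profiles, so trait changes may be correlated across nodes. Kernels at different dates need not be related.

\begin{assumption}[Trait variation]\label{ass:traits}
Every profile has positive probability at date $1$ and under every $Q_t(\cdot\mid H_t,\Xi)$. The vectors $|z-z^*|$, with $z,z^*\in\cZ$, span $\R^{d_h}$.
\end{assumption}

\paragraph{Observed data.}
The data consist of $H_T$, which has $T+1$ waves of the network. We say that a coefficient is point identified if all structures that satisfy the maintained assumptions and generate the same distribution of $H_T$ agree on it. Under Assumption~\ref{ass:logit}, a history of length $\tau\le T$ has conditional probability
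\begin{equation}\label{eq:lik}
\Prob(H_\tau\mid\Xi,D_0,Z_1)
=\underbrace{\prod_{t=1}^{\tau-1}Q_t(Z_{t+1}\mid H_t,\Xi)}_{\text{influence factor}}\;
\underbrace{\prod_{t=1}^{\tau}\prod_e\frac{\{a_e\exp(W_{et})\}^{D_{et}}}{1+a_e\exp(W_{et})}}_{\text{link factor}} .
\end{equation}
With strictly exogenous traits the influence factor does not involve $D_1,\dots,D_\tau$, and conditioning on the traits removes it. Here both factors involve the links and the fixed effects.

\section{Identification under Anonymous Influence}\label{sec:id}

We first describe the comparisons that remove the influence factor. We then use them to recover $\lambda_0$, and finally $\alpha_0$.

\subsection{Differencing Out Influence}

The \emph{date-$t$ type} of node $i$ is its trait history $(Z_{i1},\dots,Z_{it})$. Given the types, node $i$ has the same \emph{position} in networks $d$ and $\tilde d$ if some permutation of the nodes fixes $i$, preserves types, and carries $d$ to $\tilde d$. A position is thus the whole network as seen from $i$, with the other nodes' types retained and their names erased. It determines the node's \emph{friend counts}, meaning its number of friends of each type.

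\begin{assumption}[Anonymous influence]\label{ass:anon}
For each $t$, the kernel $Q_t$ depends on $(D_1,\dots,D_t)$ only through the position of each node in each of these networks, defined with date-$t$ types. Its dependence on $(\Xi,D_0,Z_1,\dots,Z_t)$ is unrestricted.
\end{assumption}

We call influence \emph{count-based} if Assumption~\ref{ass:anon} holds with friend counts in place of positions. Count-based influence covers responses to the mean or the sum of friends' lagged traits, threshold rules, and contagion through the number of affected friends. The response function may be different for every node and date and may depend on $A$. General anonymous influence also allows responses to clustering, to centrality, and to lagged traits at any distance.

Anonymity is a substantive restriction. It excludes influence weights that depend on an unobserved attribute of the friend or on the age of the tie. It also excludes simultaneous determination of the new traits of linked nodes.

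Consider two histories of length $\tau$ with the same $D_0$ and the same traits. Call them \emph{position-balanced} if every node has the same position in both at each of the dates $1,\dots,\tau-1$, where date-$(\tau-1)$ types are used. Define \emph{count-balanced} in the same way. Neither notion restricts the last network $D_\tau$.

\begin{lemma}[Cancellation of influence]\label{lem:cancel}
Under Assumption~\ref{ass:anon}, position-balanced histories have the same influence factor for every $\Xi$. If influence is count-based, so do count-balanced histories.
\end{lemma}

\subsection{State Dependence and Network Effects}

For four distinct nodes $i,j,h,k$, define two matchings and the contrast of a dyadic variable $V$:
\[
\cC^+:=\{ij,hk\},\qquad \cC^-:=\{ik,jh\},\qquad \Delta_\cC V_e:=V_{ij}+V_{hk}-V_{ik}-V_{jh}.
\]
Fix $t\ge1$. Let $H^+$ be a history of positive probability in which the only links of these nodes are $\cC^+$ at date $t$ and $\cC^-$ at date $t+1$. Let $H^-$ be the same history with the two matchings in the opposite order.

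\begin{proposition}[Tetrad logit under influence]\label{prop:tetrad}
Let Assumptions~\ref{ass:logit}--\ref{ass:anon} hold.
\begin{enumerate}
\item[(1)] Suppose the histories end at date $t+2$. Suppose that $i$ and $h$ have the same date-$(t+1)$ type, that $j$ and $k$ do too, and that none of the four changes trait between $t+1$ and $t+2$. Then
\[
\log\frac{\Prob(H^+)}{\Prob(H^-)}=\beta_0\,\Delta_\cC(D_{e,t-1}-D_{e,t+2})+\Delta_\cC S_e(D_{t-1})'\gamma_0 .
\]
\item[(2)] Suppose $\beta_0=0$ and the histories end at date $t+1$. Suppose that $i$ and $h$ have the same date-$t$ type, and that $j$ and $k$ do too. Then
\[
\log\frac{\Prob(H^+)}{\Prob(H^-)}=\Delta_\cC S_e(D_{t-1})'\gamma_0-\Delta_\cC Z_{e,t+1}'\alpha_0 .
\]
\end{enumerate}
Both formulas also hold conditional on $\Xi$.
\end{proposition}

Part (1) delivers $\lambda_0$. It says nothing about $\alpha_0$, since the equalities of type that cancel influence also cancel trait distances. Part (2) recovers $\alpha_0$ from the last date, at which no balance is needed, but only when there is no state dependence.

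\begin{remark}[Logit denominators]\label{rem:denominators}
Balancing the numerators in \eqref{eq:lik} is not enough. Take one dyad with constant traits, $Z_{et}=0$, $S_e=0$ and $D_{e0}=0$, and suppose there is no influence. The odds of $(D_{e1},D_{e2})=(1,0)$ against $(0,1)$ are $(1+a_e)/(1+ba_e)$, which depend on the fixed effect when $\beta_0\ne0$. This comparison is node-balanced in the sense of \citet[Theorem 1]{GaoNiu2026}, so the intertemporal part of that theorem needs further conditions. We do not rely on it.
\end{remark}

\subsection{Homophily with Network Effects}\label{sec:third}

Fix two trait values $z\ne z^*$ and let
\[
\kappa_0:=\exp(|z-z^*|'\alpha_0).
\]
By Assumption~\ref{ass:traits}, it suffices to identify $\kappa_0$ for every such pair.

Suppose $\gamma_0\neq0$. Let $m\le r$ be the smallest length with $s_m'\gamma_0\ne0$, and put $g:=\exp(s_m'\gamma_0)\ne1$. Enlarge the tetrad by two disjoint \emph{tails} on new nodes: a path of length $m-1$ from $i$ to a node $p$, and a path of length $m-1$ from $h$ to a node $q$. The resulting group $B$ has $2m+2$ nodes. In the common-friends model, $m=2$ and the tails are the links $ip$ and $hq$.

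Let $Y^+$ and $Y^-$ indicate the following two events. In both, all members of $B$ have trait $z$ at dates $1,2,3$. At date $4$, nodes $j$ and $q$ switch to $z^*$ and the others keep $z$. The links that touch $B$ are exactly
\[
\begin{array}{c|ccc}
 & \text{date }1 & \text{date }2 & \text{date }3\\ \hline
Y^+ & \text{the tails and }\cC^+ & \cC^- & \text{none}\\
Y^- & \text{the tails and }\cC^- & \cC^+ & \text{none}
\end{array}
\]
Every node has the same position under the two events. However, the date-$1$ paths of length $m$ join different pairs of nodes. These pairs are $\cF^+:=\{pj,qk\}$ under $Y^+$ and $\cF^-:=\{pk,qj\}$ under $Y^-$. The change of traits separates both pairs in $\cF^+$ and neither pair in $\cF^-$.

With $\omega:=\exp(\Delta_\cC X_{e0}'\lambda_0)$, define for $\kappa>0$
\begin{equation}\label{eq:psi}
\psi(\kappa):=\frac{Y^+}{\omega}\prod_{f\in\cF^+}\Bigl(\frac g\kappa\Bigr)^{D_{f4}}
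-Y^-\prod_{f\in\cF^+}\Bigl(\frac1\kappa\Bigr)^{D_{f4}}\prod_{f\in\cF^-}g^{D_{f4}} .
\end{equation}
This is a known function of the data, $\kappa$ and $\lambda_0$.

\begin{proposition}[Third-party moment]\label{prop:third}
Let Assumptions~\ref{ass:logit}--\ref{ass:anon} hold, with $\gamma_0\ne0$, $n\ge2m+2$ and $T\ge4$. Then for every $\kappa>0$,
\[
\sgn\E[\psi(\kappa)]=\sgn\{(g-1)(\kappa_0-\kappa)\}.
\]
\end{proposition}

The intuition is as follows. Under $Y^+$, the pairs in $\cF^+$ stay unlinked at date $2$ although their odds of linking are multiplied by $g$. This selects on their fixed effects. Their date-$4$ links can be weighted to undo the selection, but the weights work only if the effect of the trait change is correctly specified.

\subsection{Homophily without Network Effects}\label{sec:ten}

The remaining case is $\gamma_0=0$ and $\beta_0\ne0$. Third parties no longer respond to an exchange, so we use the dyads whose own trait distance changes. We assume count-based influence and use dates $0$ to $3$.

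For a link history $y\in\{0,1\}^3$, let
\[
I_e(y):=b^{-D_{e0}D_{e1}}\,\ind\{(D_{e1},D_{e2},D_{e3})=y\}.
\]
Take a group $B$ of ten nodes with trait $z$ at dates $1$ and $2$. At date $3$, five \emph{movers} have trait $z^*$ and five \emph{stayers} have trait $z$. Choose two disjoint tetrads in $B$, each with movers $i,h$ and stayers $j,k$. One mover and one stayer are left as spares. For the dyads of each tetrad define
\begin{equation}\label{eq:uvo}
\begin{array}{c|ccc}
 & u_e & v_e & o_e\\ \hline
e\in\cC^+ & \kappa I_e(100)+bI_e(101) & I_e(010)+I_e(011) & I_e(001)\\
e\in\cC^- & \kappa I_e(100)+\kappa I_e(101) & \kappa I_e(010)+b^{-1}I_e(011) & I_e(110)
\end{array}
\end{equation}
Under strict exogeneity, each row gives one of the moment conditions of \citet{Kitazawa2022} and \citet{HW2025}: at $\kappa=\kappa_0$, the mean of $u_e-v_e$ is a known multiple of the mean of $o_e$. Influence invalidates these conditions, because $u_e$, $v_e$ and $o_e$ give the two nodes different numbers of friends.

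We restore balance by multiplying conditions across dyads. For tetrad $c=1,2$, write
\[
\prod_e(u_e-v_e)=\mathcal E_c-\mathcal O_c,\qquad \mathcal R_c:=(\kappa-1)^4\prod_eo_e ,
\]
where $\mathcal E_c$ is the sum of the eight products with an even number of $u$ factors, and $\mathcal O_c$ is the sum of the other eight. Consider
\begin{equation}\label{eq:poly}
(\mathcal E_1-\mathcal R_1)(\mathcal E_2-\mathcal R_2)-\mathcal O_1\mathcal O_2 .
\end{equation}
Each monomial in the formal expansion of \eqref{eq:poly} prescribes a history for each of the eight tetrad dyads. The twenty dyads that join two movers or two stayers, which we call \emph{auxiliary}, can then equalize degrees.

\begin{lemma}[Completion]\label{lem:complete}
For each monomial of \eqref{eq:poly}, one can assign history $100$ or $010$ to every auxiliary dyad so that, at both dates $1$ and $2$, every tetrad node has degree three and each spare has degree two.
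\end{lemma}

Fix such an assignment $(y_e)$ for each monomial, and multiply the monomial by the product of $I_e(y_e)$ over auxiliary dyads. Add up the results. Finally, multiply by the indicator that $B$ has the prescribed traits and that no other dyad touching $B$ is linked at dates $1$ or $2$. Call the resulting statistic $\phi(\kappa)$.

\begin{proposition}[Ten-node moment]\label{prop:ten}
Let Assumptions~\ref{ass:logit}--\ref{ass:anon} hold with count-based influence, and let $\gamma_0=0$, $\beta_0\ne0$, $n\ge10$ and $T\ge3$.
\begin{enumerate}
\item[(1)] $\E[\phi(\kappa_0)]=0$, and $\E[\phi(\kappa)]>0$ for every $\kappa>0$ with $\beta_0(\kappa_0-\kappa)(\kappa-1)>0$.
\item[(2)] Given $\beta_0$, the distribution of $H_3$ determines whether $\kappa_0<1$, $\kappa_0=1$ or $\kappa_0>1$.
\end{enumerate}
\end{proposition}

\subsection{Point Identification}

The three propositions combine to give the main result.

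\begin{theorem}[Point identification under anonymous influence]\label{thm:main}
Let Assumptions~\ref{ass:logit}--\ref{ass:anon} hold, with $T\ge4$ and $n\ge2r+2$.
\begin{enumerate}
\item[(1)] $\beta_0$ and $\gamma_0$ are point identified.
\item[(2)] If $\gamma_0\ne0$ or $\beta_0=0$, then $\theta_0$ is point identified.
\item[(3)] If influence is assumed to be count-based and $n\ge10$, then $\theta_0$ is point identified whatever its value.
\end{enumerate}
\end{theorem}

\begin{remark}[Scope]
The theorem places no restriction on the joint distribution of the fixed effects and the initial network. A single binary trait is enough, and no trait needs to be exogenous. By part (1), the condition in part (2) can be checked from the distribution of the data. We have not settled the case $\gamma_0=0\ne\beta_0$ when influence is anonymous but not count-based, and we do not claim that five waves or ten nodes are minimal.
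\end{remark}

\begin{remark}[Functional form of homophily]
The proof identifies $\kappa_0$ separately for each pair of trait values. It therefore applies unchanged when $|z-z^*|'\alpha_0$ is replaced by an unknown symmetric function of $(z,z^*)$ that vanishes at $z=z^*$.
\end{remark}

\section{The Role of Anonymity and Single-Network Estimation}\label{sec:further}

\subsection{Unrestricted Influence}

There are only $n$ traits at each date, against $\binom n2$ links. One might hope that this alone restores point identification in a large enough network. It does not.

\begin{theorem}[Failure under unrestricted influence]\label{thm:failure}
Let $n\ge2$ and $T\ge2$, and let Assumptions~\ref{ass:logit} and~\ref{ass:traits} hold with $\alpha_0\ne0$. Suppose that, given any value of $(D_0,Z_1)$ of positive probability, the support of $A$ contains a product of three-point sets, one for each dyad. Then every $\theta$ in some open neighborhood of $\theta_0$ generates the same distribution of $H_T$, under some structure that satisfies Assumptions~\ref{ass:logit} and~\ref{ass:traits}.
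\end{theorem}

Influence thus threatens state dependence and transitivity as well as homophily. The same data generating process can satisfy the hypotheses of Theorems~\ref{thm:main} and~\ref{thm:failure}. Its identified set is then a point or a set with nonempty interior, according to whether the restriction on influence is maintained.

\subsection{Estimation from One Sparse Network}

The comparisons in Propositions~\ref{prop:tetrad} and~\ref{prop:third} involve few nodes, so one large network can contain many of them. We now let $n\to\infty$ with $T=4$ and $\theta_0$ fixed. We allow $A_e=-\infty$, and call the other dyads \emph{feasible}. The researcher need not know which dyads these are.

\begin{assumption}[Sparse network with clusters]\label{ass:sparse}
$S_{ij}$ is the number of common friends. For a constant $M$ that does not depend on $n$, the following hold almost surely.
\begin{enumerate}
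\item[(i)] Each node belongs to at most $M$ feasible dyads, $|A_e|\le M$ on feasible dyads, and all links in $D_0$ are feasible.
\item[(ii)] The feasible dyads contain at least $n/M$ disjoint cliques of six nodes.
\item[(iii)] For $t=1,\dots,4$, conditional on $\Xi$, $H_{t-1}$ and the date-$t$ traits of all other nodes, each value of $Z_{it}$ has probability at least $1/M$.
\end{enumerate}
\end{assumption}

The estimator has two steps. First, collect the four-node components of the union of $D_2$ and $D_3$ that carry one perfect matching at date $2$ and a different one at date $3$, and whose nodes share one trait value at all four dates. In each, let $\cC^+$ be the matching that contains the lexicographically first of the four dyads. Let $\hat\lambda$ be the logit estimator, without intercept, in which the outcome is whether $\cC^+$ comes first and the regressor is
\[
V:=\bigl(\Delta_\cC(D_{e1}-D_{e4}),\ \Delta_\cC S_e(D_1)\bigr)' .
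\]
Let $\hat J$ be minus the Hessian of this log likelihood at $\hat\lambda$.

Second, choose $d_h$ pairs $(z,z^*)$ whose distances form a basis of $\R^{d_h}$. For each pair, collect the six-node groups $c$ with $Y^++Y^-=1$. Let $\psi_c(\kappa,\lambda)$ be \eqref{eq:psi} for group $c$, with $g$ and $\omega$ evaluated at $\lambda$. Let $\hat\kappa$ minimize $|\sum_c\psi_c(\kappa,\hat\lambda)|$ over a fixed compact interval in $(0,\infty)$ that contains $\kappa_0$. Then $\hat\alpha$ solves the $d_h$ equations $|z-z^*|'\hat\alpha=\log\hat\kappa$.

\begin{theorem}[Root-$n$ estimation]\label{thm:rate}
Under Assumptions~\ref{ass:logit}--\ref{ass:sparse},
\[
\hat\lambda-\lambda_0=O_p(n^{-1/2}),\qquad \hat J^{1/2}(\hat\lambda-\lambda_0)\xrightarrow{d}N(0,I_2).
\]
If also $\gamma_0\ne0$, then $\hat\alpha-\alpha_0=O_p(n^{-1/2})$.
\end{theorem}

No mixing condition is imposed on the traits or the fixed effects. The reason is that the groups are exactly independent after suitable conditioning.

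\begin{remark}[No consistent estimator without anonymity]
Let the network consist of independent six-node cliques, with i.i.d.\ uniform traits, i.i.d.\ three-valued dyad effects, an empty initial network, and $\alpha_0\ne0$. Apply Theorem~\ref{thm:failure} to each clique. Its proof multiplies the initial distribution and the kernels by factors close to one, so the alternative structures still satisfy Assumption~\ref{ass:sparse}. Hence no coefficient can be estimated consistently under the remaining assumptions if Assumption~\ref{ass:anon} is removed.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

When traits respond to links without restriction, the dynamic logit network model with dyad effects generally loses point identification. Anonymity restores it under the conditions of Theorem~\ref{thm:main}, with no model of how strongly or in what direction anyone is influenced. The source of identification is specific to networks: distinct sets of links can put every node in the same position. Open questions include efficient estimation, comparisons that do not need isolated groups, and the extension to unknown shock distributions.

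\appendix

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:cancel}]
For $t\le\tau-1$, a node's date-$t$ type is a function of its date-$(\tau-1)$ type. Equal positions or friend counts under the finer types therefore imply equal positions or friend counts under the coarser ones. So each $Q_t$ in \eqref{eq:lik} takes the same value in both histories.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tetrad}]
Each of the transpositions $(j\,k)$ and $(i\,h)$ preserves the relevant types and interchanges $\cC^+$ and $\cC^-$. The four nodes have no other links at dates $t$ and $t+1$, so each transposition carries the networks of $H^+$ at those dates to the networks of $H^-$. Every node is fixed by at least one of the two. Hence the histories are position-balanced, and the influence factors cancel by Lemma~\ref{lem:cancel}.

At dates $t$ and $t+1$, no path of length two or more touches the four nodes. Thus $S_e(D_t)=S_e(D_{t+1})=0$ for every dyad that touches them, and the statistics of all other dyads agree in the two histories. Only the dyads in $\cC^+\cup\cC^-$ contribute to the ratio of link factors.

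For part (1), take such a dyad, and put $w:=Z_{e,t+1}'\alpha_0=Z_{e,t+2}'\alpha_0$ and $y:=D_{e,t+2}$. Over dates $t,t+1,t+2$, the link histories $(1,0,y)$ and $(0,1,y)$ have the same denominator,
\[
\{1+a_e\exp(W_{et})\}\{1+a_e\exp(w)\}\{1+ba_e\exp(w)\}.
\]
Their numerators are $a_e^{1+y}\exp(W_{et}+yw)$ and $a_e^{1+y}\exp(w+yw+y\beta_0)$. The log ratio is therefore $W_{et}-w-\beta_0D_{e,t+2}$. It enters with a plus sign on $\cC^+$ and a minus sign on $\cC^-$. The four dyads have the same trait distance at date $t$, and again at date $t+1$, so the terms in $\alpha_0$ cancel. This gives the first formula.

For part (2), $W_{e,t+1}=Z_{e,t+1}'\alpha_0$ in both histories, so all denominators agree. The log ratio is $\Delta_\cC(W_{et}-W_{e,t+1})$, and $\Delta_\cC Z_{et}=0$.

In both parts the ratio is free of $\Xi$, so it survives integration over $\Xi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:third}]
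Fix $\Xi$, $D_0$, a path $(Z_1,\dots,Z_4)$ with the prescribed traits on $B$, and the links among nodes outside $B$ at dates $1,2,3$. The events $Y^\pm=1$ then determine two values of $(H_3,Z_4)$. Let $P^\pm$ be their probabilities given $(\Xi,D_0,Z_1)$.

Consider the transposition $(j\,k)$, and the permutation that exchanges $i$ and its tail with $h$ and its tail. Both preserve date-$3$ types and carry the networks under $Y^+$ at dates $1,2,3$ to those under $Y^-$. Every node is fixed by at least one of them. By Lemma~\ref{lem:cancel} with $\tau=4$, the influence factors agree.

Under either event, the date-$1$ network on $B$ consists of two disjoint paths of length $m$. By the minimality of $m$, among dyads touching $B$ we have $S_f(D_1)'\gamma_0\ne0$ only when $f$ joins the two ends of a path. These dyads are $\cF^+$ under $Y^+$ and $\cF^-$ under $Y^-$. They are unlinked at date $2$. Also $S_f(D_2)=0$ for every dyad touching $B$. The four tetrad dyads contribute the ratio $\omega$, by the calculation for Proposition~\ref{prop:tetrad}(1) with $w=y=0$. All other link factors agree. Hence, for some $K>0$,
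\begin{equation}\label{eq:Ppm}
P^+=\frac{K\omega}{\prod_{\cF^+}(1+ga_f)\prod_{\cF^-}(1+a_f)},\qquad
P^-=\frac{K}{\prod_{\cF^+}(1+a_f)\prod_{\cF^-}(1+ga_f)} .
\end{equation}

Under either event, the date-$4$ links are conditionally independent, with odds $\kappa_0a_f$ on $\cF^+$ and $a_f$ on $\cF^-$. A binary variable $D$ with odds $x$ satisfies $\E[v^D]=(1+vx)/(1+x)$. Put $\rho:=\kappa_0/\kappa$. The two histories contribute
\begin{equation}\label{eq:bracket}
\frac{K}{\prod_{\cF^+}(1+\kappa_0a_f)\prod_{\cF^-}(1+a_f)}
\left[\prod_{f\in\cF^+}\frac{1+g\rho a_f}{1+ga_f}-\prod_{f\in\cF^+}\frac{1+\rho a_f}{1+a_f}\right]
\end{equation}
to $\E[\psi(\kappa)\mid\Xi,D_0,Z_1]$. All factors inside the bracket are positive, and
\begin{equation}\label{eq:diff}
\frac{1+g\rho a}{1+ga}-\frac{1+\rho a}{1+a}=\frac{(g-1)(\rho-1)a}{(1+ga)(1+a)} .
\end{equation}
So \eqref{eq:bracket} has the sign of $(g-1)(\kappa_0-\kappa)$. Now sum over the remaining traits and outside links, and integrate over $(\Xi,D_0,Z_1)$. The prescribed traits have positive probability by Assumption~\ref{ass:traits}, so the sign is preserved.
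\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
Each tetrad node $l$ lies on one dyad of $\cC^+$ and one of $\cC^-$. In a term of $\mathcal E_c$ or $\mathcal O_c$, each of these dyads is linked at exactly one of dates $1$ and $2$. In $\mathcal R_c$, one is linked at neither date and the other at both. So if $l$ has $\delta_l\in\{0,1,2\}$ tetrad links at date $1$, it has $2-\delta_l$ at date $2$.

The number of date-$1$ links is even in $\mathcal E_c$ and $\mathcal R_c$, and odd in $\mathcal O_c$. It is therefore even in every monomial of \eqref{eq:poly}. Each tetrad link joins a mover to a stayer, so $\sum_l\delta_l$ is even over movers and also over stayers.

On each side, choose a graph on the five nodes with degree $3-\delta_l$ at each tetrad node and degree two at the spare. To see that it exists, note that the first four degrees lie in $\{1,2,3\}$ and have an even sum. Up to reordering, and to taking the complement of the graph, there are six such degree sequences:
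\[
\begin{array}{ll}
(1,1,1,1,2) & \text{a link and a disjoint path of length two},\\
(3,1,1,1,2) & \text{a path of length three with a leaf added at an inner node},\\
(3,3,1,1,2) & \text{a triangle with leaves added at two nodes},\\
(1,1,2,2,2) & \text{a path of length four},\\
(3,1,2,2,2) & \text{a four-cycle with one leaf added},\\
(2,2,2,2,2) & \text{a five-cycle}.
\end{array}
\]
Assign $100$ to the links of this graph and $010$ to the other auxiliary dyads on that side. A tetrad node then has degree $\delta_l+(3-\delta_l)=3$ at date $1$ and $(2-\delta_l)+(1+\delta_l)=3$ at date $2$. The spare has degree two at both dates.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ten}]
Since $\gamma_0=0$, the link factor of a dyad involves only its own history. Take a dyad inside $B$ and write $a=a_e$. Multiply its link factor by the weight $b^{-D_{e0}y_1}$ in $I_e(y)$, and drop the date-$1$ denominator, which does not depend on $y$. For a mover--stayer dyad the result is
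\[
\mu(y)=\frac{a^{y_1}(b^{y_1}a)^{y_2}(\kappa_0b^{y_2}a)^{y_3}}{(1+b^{y_1}a)(1+\kappa_0b^{y_2}a)} .
\]
With $L_0=1+a$, $L_1=1+ba$, $N_0=1+\kappa_0a$ and $N_1=1+\kappa_0ba$, this reads
\begin{align*}
\mu(100)&=\frac{a}{L_1N_0}, & \mu(101)&=\frac{\kappa_0a^2}{L_1N_0}, & \mu(001)&=\frac{\kappa_0a}{L_0N_0},\\
\mu(010)&=\frac{a}{L_0N_1}, & \mu(011)&=\frac{\kappa_0ba^2}{L_0N_1}, & \mu(110)&=\frac{ba^2}{L_1N_1}.
\end{align*}
For a dyad that joins two movers or two stayers, the same formulas hold with $1$ in place of $\kappa_0$. In that case $\mu(100)=\mu(010)$.

\emph{Part (1).} Fix $\Xi$, $D_0$, a trait path with the prescribed values on $B$, and the links outside $B$ at dates $1$ and $2$. All nodes of $B$ have the same date-$2$ type. By Lemma~\ref{lem:complete}, the histories selected by the monomials of $\phi$ are count-balanced, so they share one influence factor. Each auxiliary dyad contributes the same factor to every monomial, because $\mu(100)=\mu(010)$. So does every dyad that is neither a tetrad dyad nor auxiliary. The contribution to $\E[\phi(\kappa)\mid\Xi,D_0,Z_1]$ is thus a positive multiple of \eqref{eq:poly} with each $I_e(y)$ replaced by $\mu_e(y)$. We make this replacement in \eqref{eq:uvo} from now on.

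For $e\in\cC^+$,
\[
u_e=\frac{\kappa_0a}{N_0}+\frac{(\kappa-\kappa_0)a}{L_1N_0},\qquad v_e=\frac a{L_0},
\]
and therefore
\[
u_e-v_e=\frac{o_e}{\kappa_0}\bigl\{(\kappa-1)+\varepsilon_e(\kappa_0-\kappa)\bigr\},\qquad \varepsilon_e:=\frac{(b-1)a}{1+ba}.
\]
For $e\in\cC^-$,
\[
u_e=\frac{\kappa a}{L_1},\qquad v_e=\frac{\kappa a}{N_1}+\frac{(\kappa_0-\kappa)a^2}{L_0N_1},
\]
and therefore
\[
u_e-v_e=\kappa_0o_e\bigl\{(\kappa-1)+\varepsilon_e(\kappa_0-\kappa)\bigr\},\qquad \varepsilon_e:=\frac{b-1}{\kappa_0b(1+a)}.
\]
Every $\varepsilon_e$ has the sign of $\beta_0$. The powers of $\kappa_0$ cancel in the product over a tetrad, leaving
\[
\mathcal E_c-\mathcal O_c=\prod_eo_e\,\prod_e\bigl\{(\kappa-1)+\varepsilon_e(\kappa_0-\kappa)\bigr\}.
\]
At $\kappa=\kappa_0$ the right side is $\mathcal R_c$. Then $\mathcal E_c-\mathcal R_c=\mathcal O_c$ for $c=1,2$, and \eqref{eq:poly} vanishes. If $\beta_0(\kappa_0-\kappa)(\kappa-1)>0$, each of the four braces has the sign of $\kappa-1$ and a larger absolute value. Then $\mathcal E_c-\mathcal R_c>\mathcal O_c>0$ for $c=1,2$, and \eqref{eq:poly} is positive. Summing and integrating as in the proof of Proposition~\ref{prop:third} gives part (1).

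\emph{Part (2).} Take one tetrad with trait $z$ at dates $1$ and $2$, in which only $i$ and $j$ switch to $z^*$ at date $3$. Let $H^\pm$ be the histories defined before Proposition~\ref{prop:tetrad}, with $t=1$, ending with an empty network at date $3$. They are count-balanced. The mover--stayer dyads of the tetrad are now those in $\cC^-$. Hence
\[
\exp(\beta_0\Delta_\cC D_{e0})\,\frac{\Prob(H^-\mid\Xi,D_0,Z_1)}{\Prob(H^+\mid\Xi,D_0,Z_1)}=\prod_{e\in\cC^-}\frac{\mu_e(100)}{\mu_e(010)} .
\]
Each ratio on the right equals $L_0N_1/(L_1N_0)$, and $L_0N_1-L_1N_0=a(b-1)(\kappa_0-1)$. After integration over $\Xi$, the observable difference $\exp(\beta_0\Delta_\cC D_{e0})\Prob(H^-)-\Prob(H^+)$ has the sign of $\beta_0(\kappa_0-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Assumptions~\ref{ass:logit} and~\ref{ass:traits}, every initial profile occurs with some $D_0$, and every continuation then has positive probability.

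\emph{Part (1).} Apply Proposition~\ref{prop:tetrad}(1) with $t=2$ to histories in which all nodes share one trait value throughout. If $D_1$ is empty and $D_4=\{ik\}$, the log ratio is $\beta_0$. Next let $D_4$ be empty, and let $D_1$ be a path of length $m\in\{2,\dots,r\}$ from $i$ to $j$ that avoids $h$ and $k$. This needs $m+3\le n$ nodes, and the log ratio is $s_m'\gamma_0$. These numbers determine $\gamma_0$ by Assumption~\ref{ass:paths}.

\emph{Part (2).} All observationally equivalent structures share $\lambda_0$, and hence the statistics $\psi$ and $\phi$. Fix $z\ne z^*$. If $\gamma_0\ne0$, then $\kappa_0$ is the unique positive root of $\E[\psi(\kappa)]$ by Proposition~\ref{prop:third}. If $\beta_0=0$, apply Proposition~\ref{prop:tetrad}(2) with $t=1$, where all nodes start at $z$ and only $i$ and $j$ switch to $z^*$. The log ratio is $\Delta_\cC S_e(D_0)'\gamma_0+2\log\kappa_0$. In both cases $|z-z^*|'\alpha_0$ is identified for every pair, and Assumption~\ref{ass:traits} gives $\alpha_0$.

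\emph{Part (3).} Only the case $\gamma_0=0\ne\beta_0$ remains. Suppose two observationally equivalent count-based structures have values $\kappa_0\ne\kappa_1$ for some pair $(z,z^*)$. By Proposition~\ref{prop:ten}(2), both values lie strictly on the same side of one. Then
\[
\beta_0(\kappa_0-\kappa_1)(\kappa_1-1)\qquad\text{and}\qquad\beta_0(\kappa_1-\kappa_0)(\kappa_0-1)
\]
are nonzero and have opposite signs. Label the structures so that the first is positive. By Proposition~\ref{prop:ten}(1), $\E[\phi(\kappa_1)]>0$ under the first structure and $\E[\phi(\kappa_1)]=0$ under the second. This contradicts observational equivalence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:failure}]
We use two facts. First, for $w\ne\tilde w$, the functions $1$, $\Lambda(\cdot+w)$ and $\Lambda(\cdot+\tilde w)$ are linearly independent on any three points. Indeed, clearing denominators in a vanishing combination gives a quadratic in $a=\exp(A_e)$ with three roots. Evaluating it at $a=0$, $-\exp(-w)$ and $-\exp(-\tilde w)$ shows that all three coefficients are zero. Second, for given indices $(W_{et})_e$, the probabilities of the possible networks $D_t$ are linearly independent functions of $A$ on a product of three-point sets. This is because they are tensor products of the linearly independent pairs $(\Lambda,1-\Lambda)$.

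Let $\mathcal H$ be the finite set of histories $H_T$ of positive probability. Perturb the structure by multiplying the distribution of $(\Xi,D_0,Z_1)$ by $1+\eta_0$, and each $Q_t$ by $1+\eta_t$. Here $\eta_0$ is a bounded function of $(\Xi,D_0,Z_1)$ with mean zero. For $t\ge1$, $\eta_t$ is a bounded function of $(\Xi,H_t,Z_{t+1})$ with mean zero given $(\Xi,H_t)$. Small perturbations give valid structures. For a function $\chi$ on $\mathcal H$, the derivative of $\E[\chi]$ in the direction $\eta$ is $\sum_t\E[\chi\eta_t]$.

We claim that the corresponding derivatives of the distribution of $H_T$ span all vectors on $\mathcal H$ that sum to zero. If not, there is a nonconstant $\chi$ with $\E[\chi\eta_t]=0$ for all $t$ and all $\eta_t$. Take
\[
\eta_{T-1}=\E[\chi\mid\Xi,H_{T-1},Z_T]-\E[\chi\mid\Xi,H_{T-1}].
\]
Then $\E[\eta_{T-1}^2]=0$. Fix a value of $H_{T-1}$. The function
\[
G(Z_T,A):=\sum_{d}\chi(H_{T-1},Z_T,d)\,\Prob(D_T=d\mid D_{T-1},Z_T,A)
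\]
is therefore the same for all profiles $Z_T$. Since all transition probabilities are positive, this holds for almost every $A$ given $(D_0,Z_1)$. By continuity it holds on the product set in the statement.

Fix a dyad $e$ and the other coordinates of $A$. Then $G$ is an affine function of $\Lambda(A_e+W_{eT})$. Because $\alpha_0\ne0$ and the trait distances span $\R^{d_h}$, two profiles $Z_T$ give different values of $W_{eT}$. By the first fact, $G$ does not vary with $A_e$. As $e$ was arbitrary, $G$ is constant on the product set. By the second fact, and because the network probabilities sum to one, $\chi(H_{T-1},Z_T,d)$ equals this constant for all $(Z_T,d)$.

So $\chi$ depends only on $H_{T-1}$. Repeating the argument, it depends only on $H_1$. Taking $\eta_0=\E[\chi\mid\Xi,D_0,Z_1]-\E[\chi]$ now shows that $\E[\chi\mid\Xi,D_0,Z_1]$ is constant. By continuity and the second fact, $\chi$ is constant. This contradiction proves the claim.

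Choose finitely many directions whose derivatives form a basis of the zero-sum vectors, and let $\epsilon$ be the vector of their coefficients. The distribution of $H_T$ is continuously differentiable in $(\theta,\epsilon)$. It is polynomial in $\epsilon$, and the derivatives of the link factor in $\theta$ are bounded because the regressors take finitely many values. By the implicit function theorem, for each $\theta$ near $\theta_0$ there is a small $\epsilon$ that reproduces the original distribution. The perturbed structure satisfies Assumptions~\ref{ass:logit} and~\ref{ass:traits}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Constants $c_1,c_2,\dots$ are positive and do not depend on $n$.

\emph{Step 1: each local pattern occurs often.} Condition on $(\Xi,D_0)$. Each clique in Assumption~\ref{ass:sparse}(ii) is joined by feasible dyads to at most $6M$ of the others. So we can select at least $c_1n$ cliques with no feasible dyad between any two. For each, prescribe the traits of its nodes and the links on all feasible dyads touching it, at dates $1$ to $4$.

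Reveal $Z_1,D_1,\dots,Z_4,D_4$ in order. Within each of these eight stages, reveal the selected cliques one at a time, and then the rest. Whatever has been revealed so far, a clique follows its prescription at the current stage with probability at least $c_2$. For traits, this follows from Assumption~\ref{ass:sparse}(iii) and iterated expectations. For links, it follows because at most $6M$ dyads are involved and their indices are bounded. The number of cliques that follow the whole prescription thus stochastically dominates a binomial variable with at least $c_1n$ trials and success probability $c_2^8$. It exceeds $c_3n$ with probability tending to one.

\emph{Step 2: the estimator of $\lambda_0$.} The first-step groups are disjoint. Reversing the order of the matchings in one of them changes neither the collection of groups nor any regressor $V$. Condition on all the data except these orders. The calculation for Proposition~\ref{prop:tetrad}(1) applies, since the four dyads of each group are feasible. It shows that the log odds for one group equal $V'\lambda_0$, whatever the orders in the others. So the orders are conditionally independent and follow an exact logit model.

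There are at most $n$ groups, and $V$ is bounded by Assumption~\ref{ass:sparse}(i). The two patterns in the proof of Theorem~\ref{thm:main}(1) fit in a six-node clique and give $V=\pm(1,0)'$ and $V=\pm(0,1)'$. By Step 1, both eigenvalues of the conditional information matrix lie in $[c_4n,c_5n]$ with probability tending to one. The score is a sum of independent bounded terms, so it is asymptotically normal after standardization, by Lindeberg's theorem. The third derivatives of the log likelihood are $O(n)$, so its quadratic expansion has error $o(1)$ on neighborhoods of $\lambda_0$ with radius of order $n^{-1/2}$. Concavity then gives both statements about $\hat\lambda$. They hold unconditionally by bounded convergence.

\emph{Step 3: the estimator of $\alpha_0$.} Fix a pair $(z,z^*)$. The second-step groups are components of the union of $D_1$, $D_2$ and $D_3$, so they are disjoint. The union graph and the date-$4$ traits determine the labels $i,j,h,k,p,q$ in each. Let $\mathcal G$ be generated by $\Xi$ and all the data except, in each group, the order of the matchings and the date-$4$ links on $\cF^+\cup\cF^-$. The collection of groups is $\mathcal G$-measurable.

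The ratio $P^+/P^-$ in \eqref{eq:Ppm} does not depend on the other groups, and the date-$4$ indices are $\mathcal G$-measurable. So the groups are independent given $\mathcal G$. The conditional mean of $\psi_c(\kappa,\lambda_0)$ is \eqref{eq:bracket} divided by $P^++P^-$, with $a_f=0$ for an infeasible dyad. By \eqref{eq:diff} and the identity $x_1x_2-y_1y_2=(x_1-y_1)x_2+y_1(x_2-y_2)$,
\[
\E[\psi_c(\kappa,\lambda_0)\mid\mathcal G]=(g-1)(\kappa_0-\kappa)\,w_c(\kappa),\qquad w_c(\kappa)\ge0 .
\]
If all dyads in the group are feasible, then $w_c(\kappa)\ge c_6$ on the compact interval. Let $\Psi(\kappa)$ be the sum of these conditional means. Since $g\ne1$, Step 1 implies that, with probability tending to one,
\[
|\Psi(\kappa)|\ge c_7\,n\,|\kappa-\kappa_0|\quad\text{for all $\kappa$ in the interval.}
\]

Each $\psi_c$ is a polynomial of degree at most two in $1/\kappa$. Its coefficients are bounded and Lipschitz in $\lambda$ near $\lambda_0$, uniformly over groups. Chebyshev's inequality for the three sums of coefficients, together with Step 2, gives
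\[
\zeta_n:=\sup_\kappa\Bigl|\sum_c\psi_c(\kappa,\hat\lambda)-\Psi(\kappa)\Bigr|=O_p(\sqrt n).
\]
Since $\Psi(\kappa_0)=0$, the definition of $\hat\kappa$ gives $|\Psi(\hat\kappa)|\le2\zeta_n$. Hence $\hat\kappa-\kappa_0=O_p(n^{-1/2})$. The same rate holds for $\hat\alpha$, which is a fixed linear function of the $d_h$ values $\log\hat\kappa$.
\end{proof}

\end{document}
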